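\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\pma{\textsc{pma}\xspace}
\newcommand\nested{\texttt{Nested Frames}\xspace}
\newcommand\bulk{\texttt{Bulk}\xspace}
\newcommand\cover{\texttt{Cover}\xspace}
\newcommand\complete{\texttt{Complete}\xspace}
\newcommand\eps{\varepsilon}

\title{Scheduling Random Periodic Messages on a Shared Link\\ with Polylogarithmic Idle Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cloud-RAN, antennas exchange periodic messages with a data center through a shared link. Each message crosses the link twice, with a fixed delay in between, and it should never wait in a buffer. Guiraud and Strozecki asked how heavily such a link can be loaded. For messages of arbitrary common size, their guarantees stop at load $2/5$ in the worst case and below load $1/2$ on random instances.

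We show that random instances can be scheduled almost up to capacity. If the period has room for $m$ messages and the delays are independent and uniform in the period, a randomized polynomial-time algorithm schedules any $n\le m-O(\log^2 m)$ messages, with probability tending to one as $m$ grows. The bound does not depend on the message size. When the period is a multiple of this size, the remainders of the delays modulo the size may be arbitrary, as long as the quotients are independent and uniform. The randomness cannot be dropped: some instances need $\Omega(\sqrt m)$ idle slots.
\end{abstract}

\section{Introduction}

In the Cloud Radio Access Network architecture (C-RAN), the computations of an antenna are carried out in a distant data center. The antenna sends a message in every period and expects an answer within a tight deadline. Many antennas share one link, so their messages compete for it on the way out, and their answers compete for it on the way back. Buffers resolve this contention, but they spend latency which could have paid for a longer fiber.

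The alternative studied in~\cite{BGS,GS} is to choose the sending times in advance, so that no contention ever occurs. This is the \emph{Periodic Message Assignment} problem, or \pma. We are given a period $P$, a size $\tau$, and $n$ messages, each with a delay between its two crossings of the link. We must give each message an offset so that both crossings are free of collisions. The period has room for $m=P/\tau$ messages, and the load is $n/m$.

Guiraud and Strozecki~\cite{GS} evaluate their algorithms on uniformly random delays. They find that the algorithms succeed well beyond the proven bounds, and that exhaustive search, which is only possible for small $n$, succeeds further still. This raises the following question: \emph{how much of a typical link must be left idle in order to do without buffers?} We prove that $O(\log^2 m)$ \textbf{idle slots are enough, for every message size}, and that the schedule can be found in polynomial time.

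\paragraph*{Related Works}

Barth, Guiraud and Strozecki~\cite{BGS} solve \pma up to load $1/3$, and they give an exact algorithm which is exponential in $n$. In~\cite{GS}, the guaranteed load is raised to $2/5$ by scheduling \emph{compact tuples}: messages which follow each other on the way back, in the order of their delays modulo $\tau$. The same article proves that, for $\tau=1$, a random greedy algorithm solves random instances of any fixed load below $1$. A reduction which doubles the load transfers this result to arbitrary $\tau$, for loads below $1/2$. We know of no published guarantee above $1/2$ for arbitrary $\tau$, even on random instances.

For $\tau=1$, the problem is settled by a theorem of Hall~\cite{Hall}: any $m$ elements of $\mathbb Z_m$ of sum zero are the termwise differences of two orderings of $\mathbb Z_m$. Hence any $m-1$ messages of size one can be scheduled. (In particular, the unsolvable instance with $\tau=1$, $P=10$ and eight messages reported in~\cite{GS} cannot exist.) Karasev and Petrov~\cite{KP} pack translates of larger sets by the polynomial method, and M\"uyesser and Pokrovskiy~\cite{MP} find perfect matchings between random-like subsets of a group. These results do not pack long intervals at a density close to one. The difficulty is that intervals can be packed tightly only if their endpoints are almost aligned.

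Without periodicity, \pma becomes a two-machine flow shop with delays, which is NP-hard already for unit operations~\cite{YHL}. Schedules without waiting have also been studied recently on daisy-chain networks~\cite{LLLW}, in a model which does not have an arbitrary round-trip delay for each message.

Our proof borrows several tools from probabilistic combinatorics. Its plan is that of iterative absorption, see~\cite{BGKLMO}: match almost everything by a random process in the style of R\"odl~\cite{Rodl}, push the leftover into a smaller part of the instance, restore regularity by a fractional correction, and repeat. Dividing weights by survival probabilities is common in online edge coloring, see~\cite{KLSST}. We also use the Latin transversal argument of Erd\H os and Spencer~\cite{ES}, in the algorithmic form of Harris and Srinivasan~\cite{HS}.

\paragraph*{Contributions}

Our main contribution is the algorithm \nested. Let $P=m\tau$. Assume that the quotients of the delays by $\tau$ are independent and uniform, the remainders being arbitrary. Then \nested schedules $m-O(\log^2 m)$ messages with probability $1-o(1)$ (Theorem~\ref{th:main}). The same bound holds for any period when the delays are independent and uniform in the period (Theorem~\ref{th:anyP}). The proof must place every message, although the algorithm offers only $O(\log m)$ positions to each of them and leaves almost no spare room.

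We also show that no such bound holds in the worst case. For $\tau=2$, two different delays are enough to force $\Omega(\sqrt m)$ idle slots (Theorem~\ref{th:worst}). Table~\ref{tab} compares these results with the earlier ones. Our bounds are asymptotic, and the constants are very large. We have not implemented the algorithm.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Result & Size & Delays & Number of messages\\
\hline
Hall~\cite{Hall} & $1$ & arbitrary & $m-1$\\
\texttt{Compact 8-tuples}~\cite{GS} & any & arbitrary & $2m/5$\\
\texttt{Greedy Uniform} and doubling~\cite{GS} & any & uniform & $(1/2-o(1))m$\\
\nested & any & uniform & $m-O(\log^2 m)$\\
Impossibility (Theorem~\ref{th:worst}) & $2$ & worst case & $m-\Omega(\sqrt m)$\\
\hline
\end{tabular}
\caption{Number of messages that can be scheduled when $P=m\tau$ and $m$ is large. For uniform delays, the guarantees hold with probability $1-o(1)$.}\label{tab}
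\end{table}

\paragraph*{Organization of the Paper}

Sec.~\ref{sec:model} presents the model, the main theorem and the tools. Sec.~\ref{sec:frames} introduces frames, which take care of the remainders, and solves a fractional version of the problem. In Sec.~\ref{sec:level}, we schedule the messages whose delays have a given order of magnitude. In Sec.~\ref{sec:nested}, we combine these partial schedules and prove the main theorem. Sec.~\ref{sec:gen} deals with arbitrary periods and with the worst case.

\section{Modeling the Shared Link}\label{sec:model}

We write $[k]=\{0,\dots,k-1\}$. An instance of \pma consists of a \textbf{period} $P$, a \textbf{size} $\tau$ and \textbf{delays} $d_0,\dots,d_{n-1}\in[P]$, all integers. A message $i$ of \textbf{offset} $o_i$ uses the times $o_i+[\tau]$ in the \textbf{first period} and $o_i+d_i+[\tau]$ in the \textbf{second period}, modulo $P$. An assignment of offsets is \textbf{valid} if no time is used twice in the same period.

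Until Sec.~\ref{sec:gen}, we assume that $P=m\tau$, and we take $\tau$ as the unit of time. We write $d_i=(a_i+r_i)\tau$, where $a_i\in[m]$ is the \textbf{meta-delay} and $r_i\in[0,1)$ is the \textbf{remainder}. As in~\cite{BGS,GS}, we only use offsets $x_i\tau$, where the integer $x_i$ is the \textbf{meta-offset}. The \textbf{position} of message $i$ is $y_i=x_i+a_i$, and the message occupies $[y_i+r_i,y_i+r_i+1)$ in the second period.

\begin{theorem}\label{th:main}
There are an absolute constant $C$ and a randomized algorithm, \nested, running in time polynomial in $m$ and $\log\tau$, with the following property. Let $P=m\tau$ and $n\le m-C\ln^2m$. Fix arbitrary remainders, and draw the meta-delays independently and uniformly in $[m]$. Then \nested finds a valid assignment with probability $1-O(1/\ln m)$, where the implicit constant is absolute.
\end{theorem}

Some idle time is unavoidable: if $n=m$, the messages tile both periods, which forces all remainders to be equal.

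Besides the Chernoff and Hoeffding bounds, we use the two following facts.

\begin{lemma}\label{lem:round}
Give nonnegative rational weights to the edges of a bipartite graph, with sum at most $1$ at each vertex and total $s$. One can sample in polynomial time a matching of size $\lfloor s\rfloor$ or $\lceil s\rceil$, which contains each edge with probability equal to its weight.
\end{lemma}
\begin{proof}
The weights form a flow with unit capacities and value between $\lfloor s\rfloor$ and $\lceil s\rceil$. These flows form an integral polytope, and a point of it can be decomposed into vertices in polynomial time.
\end{proof}

\begin{lemma}[Harris and Srinivasan~\cite{HS}, symmetric case]\label{lem:lll}
Let $\pi_1,\pi_2,\dots$ be finitely many independent uniform permutations. Consider bad events, each a conjunction of conditions $\pi_j(u)=v$. Two events are adjacent if they contain conditions on the same permutation with the same $u$ or the same $v$. Assume that each bad event has probability at most $p$ and is adjacent to at most $d$ bad events, itself included. If $epd\le1$, permutations avoiding all bad events can be found in expected time polynomial in the size of the system.
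\end{lemma}

By Markov's inequality, we may stop this algorithm after polynomial time, at the price of a polynomially small probability of failure.

\section{Frames and Fractional Assignments}\label{sec:frames}

\subsection{Frames}

Consider $KM$ messages. We sort them by increasing remainder, breaking ties by index, and we cut the list into $K$ \textbf{classes} of $M$ messages, numbered from $0$ to $K-1$. The classes do not depend on the meta-delays.

\begin{definition}
A \textbf{frame} is a set of $K+2$ consecutive positions $p,\dots,p+K+1$, together with a \textbf{rotation} $u\in[K+1]$. It has one \textbf{slot} for each class $t$, at position $p+((t+u)\bmod(K+1))$. Its two other positions stay empty.
\end{definition}

A full frame is made of at most two compact tuples. We always draw the rotations independently and uniformly, so the slot of a given class is uniform among the first $K+1$ positions of the frame.

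\begin{lemma}\label{lem:frame}
Put messages in distinct slots of their own classes, in disjoint frames. Then they do not overlap in the second period, and each lies in the time interval $[p,p+K+2)$ of its frame.
\end{lemma}
\begin{proof}
The last position of a frame is empty, which gives the second claim. Two messages whose positions differ by at least $2$ cannot overlap. If $y_j=y_i+1$, then $i$ and $j$ are in the same frame and in classes $t$ and $t+1$, hence $r_j\ge r_i$.
\end{proof}

Thus $M$ frames hold the $KM$ messages and waste only $2M$ positions. A \textbf{pair} is a message $i$ together with a slot $y$ of its class. Its \textbf{value} is $y-a_i$, the meta-offset which puts $i$ in that slot. We need pairs which use each message and each slot once, and whose values are distinct.

\subsection{Fractional Assignments}

We now forget the remainders. We show that the equation $x+a=y$ has a well-spread fractional solution, even when the three variables must avoid arbitrary small sets. The only obstruction is the mean.

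\begin{lemma}\label{lem:frac}
There are absolute constants $\delta,c>0$ such that the following holds for large $L$. Let $X_1,X_2,X_3$ be subsets of $I=\{-L,\dots,L\}$, each missing at most $\delta L$ points. Let $p_j$ be a probability distribution on $X_j$ which is pointwise within a factor $1\pm\delta$ of the uniform one. Assume that the three means add up to zero. Then there is a probability distribution $\mu$ on $\{(x,y,z)\in X_1\times X_2\times X_3: x+y+z=0\}$ with marginals $p_1,p_2,p_3$ and with $\mu\le c/L^2$.
\end{lemma}
\begin{proof}
Let $H=\{(x,y,z)\in I^3:x+y+z=0\}$. For a real function $\psi$ on $H$, let $\partial\psi$ be the triple of its marginals. It belongs to the space $V$ of triples $\varphi=(\varphi_1,\varphi_2,\varphi_3)$ of functions on $I$ which have equal sums and satisfy $\sum_j\sum_x x\varphi_j(x)=0$. All norms are supremum norms.

\emph{Step 1: every $\varphi\in V$ equals $\partial\psi$ for some $\psi$ with $\|\psi\|=O(\|\varphi\|/L)$.}
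Let $\nu$ be uniform on the points of $H$ with $|x|,|y|\le L/4$. Consider $\nu$ and its translates by $(h,0,-h)$ and $(0,h,-h)$, where $h=\lfloor L/2\rfloor$. A combination of these three measures, with coefficients $O(L\|\varphi\|)$, has the same sum and the same three first moments as $\varphi$. It has norm $O(\|\varphi\|/L)$, and its marginals have norm $O(\|\varphi\|)$. After subtracting these marginals, each $\varphi_j$ has sum zero and first moment zero. By linearity and symmetry, we may then assume that $\varphi_2=\varphi_3=0$.

Let $\Phi(x)=\sum_{u<x}(x-u)\varphi_1(u)$. It vanishes for $|x|\ge L$, and $\Phi(x+1)-2\Phi(x)+\Phi(x-1)=\varphi_1(x)$. Its differences of order $j=0,1,2$ are $O(L^{2-j}\|\varphi\|)$. Let $\chi$ be twice the threefold convolution of the uniform distribution on $[2\lfloor L/12\rfloor]$. It is supported in $[0,L/2]$, it has sum $1$ on each parity class, and its differences of order $j=0,1,2$ are $O(L^{-1-j})$.

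On the plane $x+y+z=0$, let $\Psi(x,y,z)=\Phi(x)\chi(y-z)$. With $e_1=(1,-1,0)$ and $e_2=(1,0,-1)$, we set
\[
\psi(v)=\Psi(v+e_1)-\Psi(v)-\Psi(v+e_1-e_2)+\Psi(v-e_2).
\]
This is a mixed difference along $e_1$ and $e_2$, so its second and third marginals vanish. The first marginal of $\Psi$ is $\Phi$, so that of $\psi$ is $\varphi_1$. On the support of $\psi$ we have $|x|\le L$ and $|y-z|\le L/2+2$, hence this support is contained in $H$. The product rule for differences gives $\|\psi\|=O(\|\varphi\|/L)$.

\emph{Step 2: if each $\varphi_j$ is supported on $X_j$, then $\psi$ can be taken supported on $X_1\times X_2\times X_3$.}
Restrict the function of Step 1 to this product. A point of $X_j$ loses at most $2\delta L$ triples. The error in the marginals therefore lies in $V$, is supported on the sets $X_j$, and has norm $O(\delta\|\varphi\|)$. For small $\delta$, this is at most $\|\varphi\|/2$. We repeat with the error and sum the geometric series.

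\emph{Step 3: positivity.}
For $0\le x\le L$, the sum of $\max(|x|,|y|,|z|)$ over the points of $H$ with first coordinate $x$ is $x(x+1)+2\sum_{j=x+1}^Lj=L(L+1)$. By symmetry, this weight has uniform marginals, a fact known from balanced sampling~\cite{BH}. For a small constant $\theta$, let $\delta=\theta^2$, and let $\mu_0$ be the restriction to $X_1\times X_2\times X_3$ of
\[
\frac{\max(|x|,|y|,|z|,\theta L)}{L(L+1)(2L+1)}.
\]
There, $\theta/(3L^2)\le\mu_0\le1/L^2$. The truncation at $\theta L$ and the restriction each change the marginals on $X_j$ by $O(\theta^2/L)$. Hence $\varphi=(p_1,p_2,p_3)-\partial\mu_0$ lies in $V$ and has norm $O(\theta^2/L)$. Step 2 gives a correction $\psi$ of norm $O(\theta^2/L^2)$. If $\theta$ is small enough, $\mu=\mu_0+\psi$ is nonnegative.
\end{proof}

Such a distribution $\mu$ can be computed by linear programming.

\section{Scheduling One Level}\label{sec:level}

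We fix a large integer constant $Q$, and we let
\[
\sigma=Q^{-2},\qquad \alpha=Q^{-4},\qquad \eps=Q^{-7}.
\]
For a large integer $\ell$, let $M=M(\ell)$ be the least multiple of $2Q^4$ above $C_0\ln\ell$, where $C_0$ is a constant chosen after $Q$. In this section, $O(\cdot)$ hides absolute constants, $\Omega(\cdot)$ may depend on $Q$, and $o(\cdot)$ refers to $\ell\to\infty$. An event is \textbf{negligible} if its probability is at most $\ell^{-10}$. We choose $C_0$ so that the events of probability $e^{-\Omega(M)}$ met below are negligible. We exclude fewer than $\ell^3$ negligible events in total.

\begin{definition}
Let $A=\{\lfloor\ell/Q\rfloor,\dots,\ell-1\}$. A \textbf{level of scale} $\ell$ consists of $N=KM$ messages and of $M$ consecutive frames starting at a position $b$, where $\bigl|N-|A|\bigr|\le\ell^{0.7}$ and $|b-\min A|\le\ell^{0.7}$. The remainders are fixed, and the meta-delays are independent and uniform in $A$.

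A set $F$ of integers is \textbf{admissible} if $|F|=(1-\sigma)N$, if $|\sum_{x\in F}x|\le\ell^{1.7}$, and if $\ell/(5Q)<|x|\le(1/2+4/Q)\ell$ for all $x\in F$. The \textbf{overflow zone} is $G=\{x:\ell/(25Q)\le|x|\le\ell/(5Q)\}$.
\end{definition}

\begin{theorem}\label{th:level}
Consider a level of large scale $\ell$ and a fixed admissible set $F$. With probability at least $1-\ell^{-5}$, an algorithm running in time polynomial in $\ell$ finds $N$ pairs with distinct messages, distinct slots and distinct values. These values consist of all of $F$ and of $\sigma N$ elements of $G$.
\end{theorem}

Every $Q^2$-th frame is a \textbf{reserve} frame, and the first $\sigma M$ messages of each class are reserve messages. The $D=(1-\sigma)M$ other frames, and the $D$ other messages of each class, are \textbf{ordinary}. Note that $|F|=KD$.

The algorithm has three phases. \bulk schedules almost all ordinary messages with values in $F$. \cover uses reserve messages to consume the rest of $F$. \complete schedules all remaining messages with values in $G$.

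\subsection{Bulk}

Let $Y$ be the set of the first $K+1$ positions of all ordinary frames. We apply Lemma~\ref{lem:frac} with $L=\lceil(1/2+4/Q)\ell\rceil$ to the sets $F$, $\lfloor\ell/2\rfloor-Y$ and $A-\lfloor\ell/2\rfloor$. Each of them misses $O(\ell/Q)$ points of $I$. The reserve frames are evenly spaced, so the means of $Y$ and $A$ differ by $o(\ell)$. The mean of $F$ is $o(\ell)$ as well. We use the uniform distributions on the last two sets. On $F$, we multiply the uniform distribution by $1+\lambda(x-\bar x)$, where $\bar x$ is the mean of $F$ and $\lambda$ makes the three means add up to zero. Since $F$ has variance $\Omega(\ell^2)$, we have $\lambda=o(1/\ell)$.

Multiplying $\mu$ by $K|A|$, we obtain weights $0\le q(x,y)\le c_1/M$, where $c_1\ge1$ is an absolute constant. They vanish unless $x\in F$, $y\in Y$ and $y-x\in A$. For $a\in A$, $y\in Y$ and $x\in F$ respectively, they satisfy
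\begin{equation}\label{eq:marg}
\sum_yq(y-a,y)=K,\qquad \sum_xq(x,y)\le\frac{|A|}D,\qquad \sum_yq(x,y)=(1+o(1))\frac{|A|}D .
\end{equation}

Let $Y_t$ be the set of slots of class $t$ in the ordinary frames. Up to negligible events, for all $t$, all $a\in A$ and all $x\in F$,
\begin{equation}\label{eq:rot}
\sum_{y\in Y_t}q(y-a,y)\le1+\eps^4,\qquad \frac{DK}{|A|}\sum_{y\in Y_t}q(x,y)\ge1-\eps^4 .
\end{equation}
Indeed, each left-hand side is a sum of $D$ independent terms of size $O(1/M)$, and it has mean $1+o(1)$ by~\eqref{eq:marg}. We fix rotations of the ordinary frames satisfying~\eqref{eq:rot}.

\bulk treats the classes in order, and in this subsection all messages and slots are ordinary. Let $F^t$ be the set of unused elements of $F$ before step $t$, and let $s_t=1-(1-\eps)t/K\ge\eps$. At step $t$, a pair of class $t$ with slot $y$ and value $x$ receives the weight
\[
\frac{(1-\eps)\,q(x,y)}{s_t}\quad\text{if }x\in F^t,\qquad 0\quad\text{otherwise.}
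\]
Weights are at most $\beta=c_1/(\eps M)$. Let $R_t(a)$ be the total weight that a message of meta-delay $a$ would receive. Let $S_t(y)$ be the expected total weight of the slot $y$, over the meta-delays of class $t$. Both are determined by $F^t$. A message \textbf{clashes} if one of its pairs has the same value as a pair of an earlier message of its class. The step \textbf{fails}, and the algorithm stops, in the following cases:
\begin{itemize}
\item[(a)] some $R_t(a)$ or $S_t(y)$ exceeds $(1-\eps)(1+6\eps^3)$;
\item[(b)] some slot has total weight above $1$;
\item[(c)] the sum of all weights is below $(1-2\eps)D$;
\item[(d)] more than $\eps D-1$ messages clash.
\end{itemize}
Otherwise, we sample a matching between messages and slots by Lemma~\ref{lem:round}. When several sampled pairs have the same value, we keep only that of the earliest message. The sampled values are removed from $F^t$. A step which does not fail thus schedules at least $(1-3\eps)D$ messages.

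We first show that small sets of values disappear at least as fast as if they were independent. Let $g=\lfloor\eps^3/\beta\rfloor$, so that $g=\Omega(M)$ and $g\le D$. Let $E_t$ be the event that no step before $t$ fails.

\begin{lemma}\label{lem:survive}
If $W\subseteq F$ and $|W|\le g$, then $\Pr(E_t\text{ and }W\subseteq F^t)\le2\bigl((1+2\eps^3)s_t\bigr)^{|W|}$.
\end{lemma}
\begin{proof}
Condition on a history before step $u$ for which $E_u$ holds and $W\subseteq F^u$. Let $Z$ be the total weight of the pairs of class $u$ with value in $W$. By~\eqref{eq:rot},
\[
\mathbb E Z\ge|W|h_u,\qquad\text{where } h_u=\frac{(1-\eps^4)(1-\eps)}{Ks_u}.
\]
Each message contributes at most $g\beta\le1$ to $Z$, and it has a pair with value in $W$ with probability at most $D^2/|A|$. So two messages have such pairs with probability at most $D^6/|A|^2$, and $Z\le D$ in any case.

Suppose that at most one message has such pairs. Then $Z\le1$, and at most one of these pairs can be sampled. Either the step fails, or it removes an element of $W$ with probability $Z$. Hence the probability that step $u$ does not fail and leaves $W$ untouched is at most
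\[
1-|W|h_u+D^7/|A|^2\le(1-h_u)^{|W|}\bigl(1+2D^7/|A|^2\bigr).
\]
The product of the last factors over at most $K$ steps is at most $2$. Finally,
\[
1-h_u=\frac{s_{u+1}}{s_u}\Bigl(1+\frac{\eps^4(1-\eps)}{Ks_{u+1}}\Bigr)\le\frac{s_{u+1}}{s_u}\Bigl(1+\frac{\eps^3}K\Bigr),
\]
so $\prod_{u<t}(1-h_u)\le(1+2\eps^3)s_t$.
\end{proof}

\begin{lemma}\label{lem:bulk}
Up to negligible events, no step of \bulk fails.
\end{lemma}
\begin{proof}
We bound the probability that $E_t$ holds and step $t$ fails.

For (a), consider fixed coefficients $0\le c_x\le c_1/M$ of sum at most $1+\eps^4$, and let $Z=\sum_{x\in F^t}c_x/s_t$. We expand $Z^g$ as a sum over sequences of $g$ elements of $F$, and we apply Lemma~\ref{lem:survive} to each sequence. We then sum over the elements one at a time. The choices which are new contribute at most $(1+2\eps^3)(1+\eps^4)$. Those which repeat an earlier element contribute at most $g\beta\le\eps^3$. Therefore
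\[
\mathbb E[Z^g\mathbf 1_{E_t}]\le2(1+5\eps^3)^g .
\]
By Markov's inequality, $E_t$ and $Z>1+6\eps^3$ hold together with probability $e^{-\Omega(M)}$. By~\eqref{eq:rot} and~\eqref{eq:marg}, the variables $R_t(a)/(1-\eps)$ and $S_t(y)/(1-\eps)$ have this form. The coefficients are $q(x,x+a)\mathbf 1_{x+a\in Y_t}$ and $Dq(x,y)/|A|$ respectively.

Now condition on a history for which $E_t$ holds and (a) does not occur. The weight of a slot is a sum of $D$ independent terms in $[0,\beta]$, of mean at most $1-\eps/2$. Hoeffding's bound takes care of (b).

Each earlier step removed at most $(1-\eps)(1+6\eps^3)D+1\le(1-\eps+7\eps^3)D$ values. Hence $|F^t|\ge KD(s_t-7\eps^3)\ge(1-7\eps^2)s_tKD$. By~\eqref{eq:rot}, the sum of all weights has mean at least $|F^t|h_t\ge(1-3\eps/2)D$. It is a sum of $D$ independent terms in $[0,1]$, so (c) is negligible.

Given the earlier messages of its class, a message clashes with probability at most $D^3/|A|$. Twenty messages clash with probability at most $(D^4/|A|)^{20}$, so (d) is negligible.
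\end{proof}

We call the ordinary messages and slots left by \bulk \textbf{stale}. Each class has at most $3\eps M$ of each. The set $T=F^K$ of unused values has size at most $3\eps MK$. The outcome of \bulk is independent of the meta-delays of the reserve messages and of the rotations of the reserve frames.

\subsection{Cover}

A \textbf{cover pair} is a pair made of one of the first $\alpha M$ reserve messages of a class and of a slot in a reserve frame.

\begin{lemma}\label{lem:cover}
Up to negligible events, we find for each $x\in T$ a cover pair of value $x$, with no message or slot used twice.
\end{lemma}
\begin{proof}
We condition on the outcome of \bulk. For $x\in T$, the interval $x+A$ contains at least $\sigma M/3$ reserve frames. Given the rotations, each of the $\alpha MK$ eligible messages has a cover pair of value $x$ independently, with probability at least $\sigma M/(3|A|)$. Since $MK=(1+o(1))|A|$, up to negligible events each $x\in T$ has at least $D_1=\lceil\alpha\sigma M/5\rceil$ cover pairs.

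Next, consider the cover pairs with value in $T$. Given the meta-delay of a message, their number at this message is a sum of independent indicators, one per reserve frame, of mean at most $|T|/(K+1)\le3\eps M$. Given the rotations, their number at a slot is a sum of independent indicators, one per message, of mean at most $\alpha M|T|/|A|\le3\eps M$. Up to negligible events, all these numbers are at most $4\eps M$.

Each $x\in T$ keeps $D_1$ of its pairs and picks one uniformly, say as the first entry of a permutation. A bad event is the choice of two given pairs, for different values, which share a message or a slot. We have $p=D_1^{-2}$ and $d\le2D_1\cdot8\eps M$. Thus $pd=O(\eps/(\alpha\sigma))=O(1/Q)$, and Lemma~\ref{lem:lll} applies.
\end{proof}

All of $F$ is now used. \cover has taken at most $\alpha M$ messages and $\alpha M$ slots from each class.

\subsection{Complete}

In the last phase, we never put a stale message in a stale slot, because we have no control on the values of such pairs. We call a pair \textbf{allowed} if its message and its slot are each reserve or stale, and not both stale.

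\begin{lemma}\label{lem:mult}
Up to negligible events, each $x\in G$ is the value of at most $4\sigma^2M$ allowed pairs.
\end{lemma}
\begin{proof}
Each class has at most $2\sigma M$ reserve or stale slots. Given the outcome of \bulk and all rotations, the number of allowed pairs of value $x$ with a reserve message is a sum of independent indicators. Its mean is at most $\sigma MK\cdot2\sigma M/|A|$, so it is at most $3\sigma^2M$ up to a negligible event.

The other allowed pairs have a stale message and a reserve slot. Given the outcome of \bulk, the reserve frames contain such a pair of value $x$ independently of each other. There are at most $3\eps MK$ stale messages, each having such a pair with probability at most $1/(K+1)$. So, up to a negligible event, at most $4\eps M$ frames contain one.

It remains to see that no set of $\lfloor4\eps M\rfloor$ frames contains more than $\sigma^2M$ pairs of value $x$. For this we condition only on the rotations, and we count the pairs of all $N$ messages. For a fixed set of frames, their number is a sum of independent indicators of mean at most $5\eps M$. It exceeds $\sigma^2M$ with probability at most $(5e\eps/\sigma^2)^{\sigma^2M}\le e^{-\sigma^2M}$. There are $e^{O(\eps\ln(1/\eps)M)}\le e^{\sigma^2M/2}$ sets of frames, and a union bound concludes.
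\end{proof}

\begin{lemma}\label{lem:complete}
Up to negligible events, we match the remaining messages to the remaining slots of their classes, with distinct values in $G$.
\end{lemma}
\begin{proof}
Let $\rho(v)=\sigma M\,|\{a\in A:a\le v\}|/|A|$. Up to negligible events, for all $v$, each class has $\rho(v)\pm\alpha M$ reserve messages of meta-delay at most $v$. It also has $\rho(v)\pm\alpha M$ reserve slots at positions at most $v$, since the reserve frames are evenly spaced. For the remaining messages and slots, the same estimates hold with error $2\alpha M$.

Fix a class. It has as many remaining messages as remaining slots, say $n'=(1+O(Q^{-2}))\sigma M$. We sort the messages by meta-delay and the slots by position. The $j$-th element of either list is then
\[
\min A+\frac{j|A|}{\sigma M}+O(\ell/Q^2).
\]

Cut the list of messages into $20Q$ consecutive blocks of size $B=\lfloor n'/(20Q)\rfloor$ or $B+1$, and group the blocks by four. When the sizes in a group are $(B_1,B_2,B_3,B_4)$, cut the slots with the same ranks into blocks of sizes $(B_3,B_4,B_1,B_2)$. Associate the message blocks $1,2,3,4$ with the slot blocks $3,4,1,2$. Associated blocks have equal sizes, and the ranks of their elements differ by at least $B$ and at most $3B+2$. Since $B|A|/(\sigma M)=(1+O(1/Q))\,\ell/(20Q)$, every pair between associated blocks has its value in $G$.

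We split two associated blocks into two square arrays of sizes differing by at most one, with messages as rows and slots as columns. The first array receives all their stale messages, and the second all their stale slots. This is possible because $3\eps M$ is much smaller than $B$. Every entry of an array is now an allowed pair, and all arrays have size between $M/(50Q^3)$ and $M/(30Q^3)$.

Choose a uniform permutation in every array of every class. A bad event is the choice of two given entries of equal value. We have $p=O(Q^6/M^2)$. An event involves at most four rows and columns, so Lemma~\ref{lem:mult} gives $d=O(MQ^{-3}\cdot\sigma^2M)$. Thus $pd=O(1/Q)$, and Lemma~\ref{lem:lll} applies.
\end{proof}

Lemmas~\ref{lem:bulk}, \ref{lem:cover} and~\ref{lem:complete} prove Theorem~\ref{th:level}, since $F$ and $G$ are disjoint.

\section{Nested Frames}\label{sec:nested}

We now prove Theorem~\ref{th:main}. From here on, implicit constants may depend on $Q$ and $C_0$, and $m$ is large. By adding dummy messages with random meta-delays, we may assume that $n=m-\lceil C\ln^2m\rceil$. We build the assignment on the real line, with no reduction modulo $P$. It is valid provided that there is no overlap and that, in each period, the times used fit in an interval of length $m$.

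\subsection{Levels and Annuli}

Let $\ell_0=m$ and $\ell_{k+1}=\lfloor\ell_k/Q\rfloor$, and let $\kappa$ be the first index with $\ell_\kappa\le\ln^2m$. We have $\kappa=O(\ln m)$ and $\ell_\kappa=\Theta(\ln^2m)$. A message is \textbf{short} if $a_i<\ell_\kappa$. It belongs to level $k<\kappa$ if $\ell_{k+1}\le a_i<\ell_k$.

Let $M_k=M(\ell_k)$. We add to level $k$ fewer than $M_k$ dummy messages, with uniform meta-delays in its range, so that its size $N_k$ is a multiple of $M_k$. By the Chernoff bound, with probability $1-O(1/\ln m)$ there are at most $2\ell_\kappa$ short messages and $N_k=\ell_k-\ell_{k+1}+O(\ell_k^{0.6})$ for all $k$. We condition on which messages are short and which belong to each level, and we assume these bounds. Within a level, the meta-delays are still independent and uniform.

\emph{The second period.} Starting at position $\ell_\kappa$, we lay the $M_k$ frames of each level one after the other, for $k=\kappa-1$ down to $0$. Those of level $k$ start at $\ell_{k+1}+O(\ell_k^{0.6})$, so we obtain a level of scale $\ell_k$ in the sense of Sec.~\ref{sec:level}. We call its overflow zone $G_k$. All rotations are drawn at once.

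\emph{The first period.} Let $N_{-1}=0$ and $w_\kappa=3\ell_\kappa$. For $k<\kappa$, we define the integers $w_k$ and the \textbf{annuli} $X_k$ by
\[
2w_k=2w_{k+1}+(1-\sigma)N_k+\sigma N_{k-1},\qquad X_k=\{x\in\mathbb Z:w_{k+1}<|x|\le w_k\}.
\]
Summing, we get $2w_k=6\ell_\kappa+\sum_{j\ge k}N_j+\sigma N_{k-1}-\sigma N_{\kappa-1}$. Hence, for $k<\kappa$,
\[
\ell_k/3\le w_k\le(1/2+3/Q+o(1))\,\ell_k .
\]
It follows that $G_k\subseteq X_{k+1}$ for $k<\kappa-1$, and that $|x|<\ell_\kappa$ on $G_{\kappa-1}$.

\emph{Short messages.} We sort them by increasing delay and give them the meta-offsets $-3\ell_\kappa,-3\ell_\kappa+1,\dots$, as in the \texttt{Shortest-Longest} rule of~\cite{BGS}. These meta-offsets are in $[-3\ell_\kappa,-\ell_\kappa)$, away from the annuli and from $G_{\kappa-1}$. In the second period, the short messages are disjoint and lie in the time interval $[-3\ell_\kappa,0]$.

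\subsection{The Sum of the Meta-Offsets}

The plan is to treat the levels in the order $0,1,\dots,\kappa-1$ by Theorem~\ref{th:level}. For $k\ge1$, level $k$ receives the set $F_k$ of the elements of $X_k$ not used by level $k-1$. This set has the right size $(1-\sigma)N_k$. To be admissible, it must also have a small sum. Here the errors of the large levels cannot be neglected, and we cancel them exactly.

Let $\Delta_k$ be the sum of the positions of the slots of level $k$, minus the sum of its meta-delays. However the level is scheduled, its meta-offsets add up to $\Delta_k$. The algorithm computes $J_k=\sum_{j\ge k}\Delta_j$ beforehand.

The slots of level $k$ have mean position $(\ell_k+\ell_{k+1})/2+O(\ell_k^{0.6})$. By Hoeffding's bound, the same estimate holds for its mean meta-delay, except with probability $e^{-\Omega(\ell_k^{0.2})}$. So, with probability $1-O(1/\ln m)$,
\begin{equation}\label{eq:J}
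|J_k|\le\ell_k^{1.7}\qquad\text{for all }k<\kappa.
\end{equation}

\begin{lemma}\label{lem:top}
For every integer $J$ with $|J|\le m^{1.7}$, we can compute a set $F_0$ of sum $J$ which is admissible for level $0$ and disjoint from $[-w_1,w_1]$. The set $F_0\cup[-w_1,w_1]$ lies within $2w_0+6$ consecutive integers.
\end{lemma}
\begin{proof}
Write $J=u(2w_0+1)+v$ with $0\le v\le2w_0$, so that $|u|=O(m^{0.7})$. The set of integers in $[u-w_0,u+w_0]\setminus[-w_1,w_1]$ has size $|X_0|$ and sum $J-v$. More than $w_0/2$ of its elements are positive. For $j\le w_0/2$, adding $1$ to its $j$ largest elements keeps them distinct and increases the sum by $j$. At most five such operations bring the sum to $J$.
\end{proof}

\nested applies Lemma~\ref{lem:top} with $J=J_0$, and then it treats the levels in order. Suppose that $F_k$ has sum $J_k$ and that level $k<\kappa-1$ succeeds. The meta-offsets that it takes in $G_k$ add up to $\Delta_k-J_k=-J_{k+1}$. The annulus $X_{k+1}$ has sum zero, so $F_{k+1}$ has sum $J_{k+1}$. By~\eqref{eq:J} and the bounds on the $w_k$, this set is admissible.

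\begin{proof}[Proof of Theorem~\ref{th:main}]
We cannot apply Theorem~\ref{th:level} directly, because $F_k$ depends on level $k$ through $J_k$. Let $\omega_j$ denote the randomness of level $j$: its meta-delays, its rotations and the random bits used to schedule it.

For an integer $J$ with $|J|\le\ell_k^{1.7}$, consider the run which starts from the sum $\Delta_0+\dots+\Delta_{k-1}+J$ in place of $J_0$. Let $F_k(J)$ be the set that this run hands to level $k$. It is undefined if the starting sum is too large for Lemma~\ref{lem:top}, or if an earlier level fails or receives a set which is not admissible. When it is defined, $F_k(J)$ has sum $J$ and is admissible. Moreover, it depends only on $J$ and $\omega_0,\dots,\omega_{k-1}$.

By Theorem~\ref{th:level} and a union bound on $J$, level $k$ succeeds for every defined $F_k(J)$, except with probability $O(\ell_k^{-3})$. These probabilities add up to $O(\ell_\kappa^{-3})$. The actual run has $F_k=F_k(J_k)$. Hence, by~\eqref{eq:J} and induction on $k$, all levels succeed with probability $1-O(1/\ln m)$.

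In that case the meta-offsets are distinct. They lie within $2w_0+6\le n+6\ell_\kappa+\sum_kM_k+6$ consecutive integers. By Lemma~\ref{lem:frame}, there is no overlap in the second period, where the times used lie in an interval of length at most $n+4\ell_\kappa+3\sum_kM_k$. Both lengths are $n+O(\ln^2m)$, with a constant which does not depend on $C$. For $C$ large enough they are at most $m-1$, and the assignment is valid. Apart from reading and sorting the delays and writing the offsets, all steps take time polynomial in $m$.
\end{proof}

\section{Generalization and Limits}\label{sec:gen}

\subsection{Arbitrary Periods}

The random instances of~\cite{GS} have uniform delays in $[P]$. For these, the period need not be a multiple of the size.

\begin{theorem}\label{th:anyP}
There is an absolute constant $C'$ with the following property. Let $P$ and $\tau$ be arbitrary, let $m=\lceil P/\tau\rceil$, and let $n\le m-C'\ln^2m$. If the delays are independent and uniform in $[P]$, a valid assignment is found with probability $1-O(1/\ln m)$, in time polynomial in $m$ and $\log\tau$.
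\end{theorem}
\begin{proof}
Draw $m-\lceil C\ln^2m\rceil$ independent uniform delays in $[m\tau]$. In expectation, fewer than one of them is at least $P$. So, with probability at least $1-1/\ln m$, at least $n$ of them are below $P$, provided that $C'$ is large enough. We replace the first $n$ of those, or all of them if there are fewer, by delays of the instance. This does not change the distribution.

The meta-delays are then uniform and independent of the remainders, and we run \nested. In the proof of Theorem~\ref{th:main}, no reduction modulo the period is made, and each period uses an interval of at most $(m-1)\tau<P$ times. The assignment is therefore valid for the period $P$.
\end{proof}

\subsection{Arbitrary Delays}

Hall's theorem needs a single idle slot, whatever the delays. As soon as $\tau=2$, the worst case is much harder than the random case.

\begin{theorem}\label{th:worst}
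For every large $m$, there is an instance with $\tau=2$, $P=2m$ and at most $m-\sqrt m/200$ messages which has no valid assignment.
\end{theorem}
\begin{proof}
Take an even $n$ between $m-\sqrt m/100$ and $m-\sqrt m/200$, and an odd $d$ between $\sqrt m$ and $\sqrt m+2$. Half of the messages have delay $0$, and the others have delay $d$. Assume that there is a valid assignment. Each period then has $s$ idle times, with $0<s\le\sqrt m/50$.

Let $U$ and $V$ be the sets of times used in the first period by the messages of delay $d$ and $0$ respectively. The second period uses the disjoint sets $U+d$ and $V$. Hence, if $t\in U$, then $t+d$ is in $U$ or is idle in the first period. Moreover, if $t+d$ is idle in neither period, then $t\in U$ if and only if $t+d\in U$.

Call $t$ \emph{clean} if no time of $[t-1,t+d]$ is idle in either period. We claim that $t-1$ and $t$ are then both in $U$ or both in $V$. Otherwise, messages start in the first period at $t,t+2,\dots,t+d-1$, because $d$ is odd. So $t+d-1$ and $t+d$ belong to the same message. But exactly one of them is in $U$, which is a contradiction.

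At most $2s(d+2)\le m/20$ times are not clean. The clean times form at most $2s$ intervals, each contained in $U$ or in $V$. Since $|U|=|V|=n$, each of $U$ and $V$ contains an interval of $d$ times. From each time of the first interval, advance by steps of $d$ until the second interval is reached. These $d$ progressions are disjoint, and each leaves $U$ at an idle time of the first period. Thus $s\ge d$, a contradiction.
\end{proof}

\section{Conclusion}

For independent uniform delays, avoiding buffers on a shared link costs only $O(\log^2m)$ of its $m$ slots, for any message size, and a schedule can be computed in polynomial time. The load is then $1-O(\log^2m/m)$, whereas some instances cannot be scheduled at load $1-\Omega(1/\sqrt m)$.

We have not determined the optimal number of idle slots on random instances. Our bound comes from $O(\log m)$ levels, each using $O(\log m)$ frames. A heuristic count suggests that a constant is enough. There are $3^n$ ways to split the messages into three sequences sorted by remainder and laid end to end in the second period. Each of them avoids collisions in the first period with probability $e^{-n+o(n)}$ when $n$ is close to $m$. Turning this count into a proof, and deciding whether such schedules can be found efficiently, are open problems.

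The other limitations are the uniformity of the meta-delays and the size of the constants. It would be useful to know whether a small random perturbation of arbitrary delays already brings the idle time down to a polylogarithm. It would also be worth testing whether filling several frames in parallel improves on the greedy algorithms of~\cite{GS} for a few hundred antennas.

\begin{thebibliography}{99}

\bibitem{BGKLMO} B.~Barber, S.~Glock, D.~K\"uhn, A.~Lo, R.~Montgomery, D.~Osthus. Minimalist designs. \emph{Random Structures \& Algorithms} 57 (2020).

\bibitem{BGS} D.~Barth, M.~Guiraud, Y.~Strozecki. Deterministic scheduling of periodic messages for Cloud RAN. arXiv:1801.07029.

\bibitem{BH} P.~Bubenik, J.~Holbrook. Densities for random balanced sampling. \emph{Journal of Multivariate Analysis} 98 (2007).

\bibitem{ES} P.~Erd\H os, J.~Spencer. Lopsided Lov\'asz local lemma and Latin transversals. \emph{Discrete Applied Mathematics} 30 (1991).

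\bibitem{GS} M.~Guiraud, Y.~Strozecki. Scheduling periodic messages on a shared link without buffering. arXiv:2002.07606.

\bibitem{Hall} M.~Hall, Jr. A combinatorial problem on abelian groups. \emph{Proceedings of the American Mathematical Society} 3 (1952).

\bibitem{HS} D.~G.~Harris, A.~Srinivasan. A constructive Lov\'asz local lemma for permutations. \emph{Theory of Computing} 13 (2017). arXiv:1612.02663.

\bibitem{KP} R.~N.~Karasev, F.~V.~Petrov. Partitions of nonzero elements of a finite field into pairs. arXiv:1005.1177.

\bibitem{KLSST} J.~Kulkarni, Y.~P.~Liu, A.~Sah, M.~Sawhney, J.~Tarnawski. Online edge coloring via tree recurrences and correlation decay. \emph{STOC} 2022.

\bibitem{LLLW} Q.~Li, H.~Liu, H.~Liu, Y.~Wang. Solving no-wait scheduling for time-sensitive networks with daisy-chain topology. arXiv:2602.23700.

\bibitem{MP} A.~M\"uyesser, A.~Pokrovskiy. A random Hall--Paige conjecture. arXiv:2204.09666.

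\bibitem{Rodl} V.~R\"odl. On a packing and covering problem. \emph{European Journal of Combinatorics} 6 (1985).

\bibitem{YHL} W.~Yu, H.~Hoogeveen, J.~K.~Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. \emph{Journal of Scheduling} 7 (2004).

\end{thebibliography}

\end{document}
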